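# Almost Every Leaky Recurrent Spiking Network with Scalar Input Has at Most Quadratically Many Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

We fix a recurrent discrete-time leaky integrate-and-fire network with a static $d$-dimensional input and let the number $T$ of time steps grow. For almost every choice of the leaks (both below 1), recurrent weights, biases and initial states, we bound the number of constant regions by a polynomial in $T$ whose degree does not depend on the width. There are $O(T^2)$ regions if $d=1$ and $O(T^{cd^2})$ in general, where $c$ is absolute. Almost every line in the input space meets $O(T^2)$ regions. The implied constants depend on the network and the line.

The same holds within the model without input decay. There, for $d=1$, the exponent 2 is attained on an open set of parameters, and an explicit network of four neurons has $\Omega(T^2\log T)$ regions. So "almost every" cannot be replaced by "every".

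## 1 Introduction

A spiking neuron could emit $2^T$ different spike trains in $T$ steps. [Nguyen et al., 2025] showed that a leaky integrate-and-fire neuron with constant input emits only quadratically many. [Herrmann] adds a decaying input current and recurrent connections to their model, which gives the r. d.t. LIF-SNN. That thesis shows that the regions of the first layer are cuboids when the input matrix is the identity, and gives an algorithm to list them. It also announces quadratic growth in $T$, but the draft contains no proof of this.

We ask how fast the number of regions grows for a *typical* recurrent network, and whether the width enters the exponent. We show that it does not. For scalar inputs the exponent is at most 2, and this is sharp. For $d\ge2$ we obtain the exponent $O(d^2)$, and we do not decide whether the feedforward exponent $2d$ suffices.

We know of no published polynomial bound for leaky layers with general recurrent weights. The closest results concern piecewise contractions. [Lima and Ugalde, 2006] bound the number of itineraries of one threshold network, over all initial states, under an injectivity condition. The degree of their bound grows with the number of units. [Cessac, 2008] and [Gaivão and Pires, 2026] study periodicity at generic parameter values. Our count runs over all inputs, and its growth comes from the exceptional inputs that such results discard.

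Section 2 introduces the model. Section 3 shows that a typical layer locally follows three combinatorial rules. Section 4 counts the spike trains that obey these rules. Section 5 gives the lower bounds.

## 2 Motivation and definitions

### 2.1 Motivation

Since the potential leaks, the remote past can influence a spike only if the potential is very close to the threshold. We will see that this can happen at arbitrarily fine scales only for a very thin set of values of a neuron's input. A $d$-dimensional input can therefore typically make at most $d$ neurons sensitive to the remote past at once. The others have finite memory, and they affect only the constant in our bounds.

### 2.2 Definitions

**Definition 2.1.** The first hidden layer of a r. d.t. LIF-SNN with direct encoding, width $n$ and input $x\in\mathbb R^d$ is given by

$$\begin{aligned}
i(t)&=\alpha i(t-1)+\eta+Vs(t-1), & p(t)&=\beta u(t-1)+i(t)+b,\\
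s(t)&=H(p(t)-\vartheta 1_n), & u(t)&=p(t)-\vartheta s(t).
\end{aligned}$$

Here $s(0)=0$, $H=\mathbb 1_{[0,\infty)}$, $\vartheta>0$, and $\eta=Wx$ is the **drive**. We also consider these equations for arbitrary $\eta\in\mathbb R^n$. The rows of $W$ are denoted by $w_j$.

A **region** is the non-empty set of all inputs with a given spike train $(s(1),\dots,s(T))$. The number of regions is $N(T)$.

Later layers see only this spike train, so $N(T)$ also bounds the number of values of the whole network.

**Definition 2.2.** We fix $n,d,W,\vartheta$. The remaining parameters $(\alpha,\beta,V,b,u(0),i(0))$ range over one of the three sets $\Psi$ defined by

$$0<\alpha<\beta<1,\qquad 0<\beta<\alpha<1,\qquad 0=\alpha<\beta<1 .$$

In the third case we omit the coordinate $\alpha$, so each $\Psi$ is open and connected. **Almost every** refers to Lebesgue measure on each $\Psi$.

**Notation 2.1.** For a word $h$ we write $h[k]$ for its $k$-th letter, $h[k..m]$ for a segment and $\sigma h$ for $h$ without its first letter. We use the theorem of [Fine and Wilf, 1965]: a word with periods $\pi,\pi'$ and length at least $\pi+\pi'$ has period $\gcd(\pi,\pi')$.

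We often count words by describing each in a bit string from which a reader can reconstruct it. An integer $\nu\ge0$ costs $O(\log(2+\nu))$ bits.

**Lemma 2.1.** *Put $\lambda=\max(\alpha,\beta)$. Put $\mu=\min(\alpha,\beta)$ if $\alpha>0$, and $\mu=\beta/2$ otherwise. Then*

$$p(t)-\vartheta1_n=y+\lambda^ta+\mu^ta'+\sum_{k=1}^{t-1}(\lambda^kA+\mu^kA')s(t-k), \tag{1}$$

*with coefficients that are analytic on $\Psi$ and have the following properties.*

- *$y=\frac1{1-\beta}\left(\frac{\eta}{1-\alpha}+b\right)-\vartheta1_n$.*
- *$\lambda^kA+\mu^kA'=\frac{\beta^k-\alpha^k}{\beta-\alpha}V-\vartheta\beta^kI_n$, and $A-V/|\alpha-\beta|$ is constant.*
- *$a_j$ and $a_j'$ are affine functions of $\eta_j,u_j(0),i_j(0)$. The coefficient of $u_j(0)$ or of $i_j(0)$ in $a_j$ is non-zero.*

*Proof.* With $p(0):=u(0)$ we have $p(t)=\beta p(t-1)-\beta\vartheta s(t-1)+i(t)+b$. This linear recursion gives the stated coefficient of $s(t-k)$. Without spikes its solution is $\vartheta1_n+y+\alpha^tE+\beta^tF$, where

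$$E=\tfrac{\alpha}{\alpha-\beta}\left(i(0)-\tfrac{\eta}{1-\alpha}\right),\qquad F=u(0)-\vartheta1_n-y-E .$$

It remains to sort the terms by their rate. For $\alpha=0$ we take $a'=0$ and $A'=0$. □

The next lemma extends the single-neuron count of [Nguyen et al., 2025] to two different slopes. The dynamics of such maps is classical, see [Gambaudo and Tresser, 1988].

**Lemma 2.2.** *Let $f_0,f_1:\mathbb R\to\mathbb R$ be affine, with slopes $\lambda_0,\lambda_1\in(0,1)$ and fixed points $\varphi_0,\varphi_1$. Define the itinerary of $z_1$ with cut $c$ by $e_k=H(z_k-c)$ and $z_{k+1}=f_{e_k}(z_k)$.*

1. *If $\varphi_0\ge\varphi_1$, every partial sum $e_1+\dots+e_k$ is non-decreasing in $z_1$ and non-increasing in $c$.*
2. *For fixed $z_1$ and varying $c$, at most $(T^2+T+2)/2$ words $e_1\dots e_T$ occur.*

*Proof.* 1. Let $z_1\ge z_1'$ and $c\le c'$, and assume that the partial sums up to $k$ are ordered as claimed. If the $k$-th sums differ, the next ones are still ordered.

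If they agree, then $e_1\dots e_k$ arises from $e'_1\dots e'_k$ by replacements $01\to10$. Since

$$f_0\circ f_1-f_1\circ f_0=(1-\lambda_0)(1-\lambda_1)(\varphi_0-\varphi_1)\ge0,$$

we get $z_{k+1}\ge z'_{k+1}$, and so $e_{k+1}\ge e'_{k+1}$.

2. If $\varphi_0\ge\varphi_1$, part 1 shows that different words have different values of $\sum_{k\le T}(e_1+\dots+e_k)\in\{0,\dots,T(T+1)/2\}$.

Let $\varphi_0<\varphi_1$. A switch from 0 to 1 forces $c<\varphi_0<\varphi_1$, and a switch from 1 to 0 forces $\varphi_0<\varphi_1<c$. In both cases no further switch follows. This leaves at most $2T\le(T^2+T+2)/2$ words. □

## 3 Structure of computations in typical networks

We fix a compact set $K\subset\{(\lambda,\mu):0<\mu<\lambda<1\}$. Countably many such sets cover all cases, so it suffices to treat networks with $(\lambda,\mu)\in K$.

Let $\mathcal L_m$ be the set of all words $(s(1),\dots,s(m))$ generated by applying $H$ to the right side of (1), for any $(\lambda,\mu)\in K$ and any $y,a,a',A,A'$. Shifting time by $\tau$ in (1) only replaces $\zeta_j(0):=(a_j,a_j')$ by the **state**

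$$\zeta_j(\tau)=\operatorname{diag}(\lambda,\mu)\,\zeta_j(\tau-1)+\big((As(\tau))_j,(A's(\tau))_j\big). \tag{2}$$

So every segment of such a word is again such a word, with the same $\lambda,\mu,y,A,A'$.

**Definition 3.1.** A **history** is an infinite word over $\{0,1\}^n\cup\{\#\}$ in which the **marker** $\#$ is followed only by markers, and every marker-free prefix of length $m$, read backwards, lies in $\mathcal L_m$. The histories form a compact, $\sigma$-invariant set $\mathcal H$ in the product topology. The marker-free ones form $\mathcal H^\circ$. The history of a spike train at time $t$ is

$$h^t=(s(t-1),\dots,s(1),\#,\#,\dots).$$

With the conventions $A\#:=(1-\lambda)a$ and $A'\#:=(1-\mu)a'$ we put

$$Z(h;\eta)=\sum_{k\ge1}\lambda^kAh[k],\qquad D(h;\eta)=y+Z(h;\eta)+\sum_{k\ge1}\mu^kA'h[k].$$

Both functions are continuous, and (1) becomes $s(t)=H(D(h^t;\eta))$. Their $j$-th components depend on $\eta$ only through $\eta_j$.

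**Definition 3.2.** For $\omega\in\mathcal H^\circ$ let $\gamma_j(\omega)$ be the unique value of $\eta_j$ with $D_j(\omega;\eta)=0$. Neuron $j$ is **critical** at $\eta$ if $\eta_j\in\gamma_j(\mathcal H^\circ)$.

**Proposition 3.1.** *Almost every network has the following two properties.*

*(a) For every $x$, the rows $w_j$ of the neurons critical at $Wx$ are linearly independent.*

*(b) Let $\eta^*\in\mathbb R^n$, let $J$ be the set of neurons critical at $\eta^*$, and put $z_j=Z_j(\cdot\,;\eta^*)$. There are a neighbourhood $U$ of $\eta^*$, an integer $L$ and words $v_j$, $j\in J$, of length at most $L$, such that the rules below hold. For a drive in $U$ and $t>L$, call $j$ **exposed** at $t$ if $j\in J$ and $h^t$ begins with $v_j$.*

- **(R1)** *If $j\in J$ and $h,h'\in\mathcal H$ first differ at position $k$, then $z_j(h)\neq z_j(h')$. Which is larger depends only on the two words $h[k..k+L-1]$ and $h'[k..k+L-1]$, and not on $k$.*
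- **(R2)** *If $j$ is not exposed at $t>L$, then $s_j(t)$ is a function of $h^t[1..L]$. This function is the same for all $t$ and all drives in $U$.*
- **(R3)** *If $j$ is exposed at times $t,t'$ of one spike train and $z_j(h^t)<z_j(h^{t'})$, then $s_j(t)\le s_j(t')$.*

We combine a subexponential count of words with a transversality argument, which is the strategy of [Gaivão and Pires, 2026]. The count is in the spirit of the multiplicity argument of [Buzzi, 2001]. We need it for all parameters at once.

**Lemma 3.1.** *$|\mathcal L_m|=e^{o(m)}$. Hence $\mathcal H$ has $e^{o(m)}$ prefixes of length $m$.*

*Proof.* We first fix $\lambda,\mu,y,A,A'$ and let only $a,a'$ vary. Cut time into blocks of length $\ell\ge2$, and let $\hat e_k$ be the unit vector in direction $(\lambda^k,\mu^k)$.

If neuron $j$ enters a block in state $\zeta$, it fires at the $k$-th step exactly if $\langle\hat e_k,\zeta\rangle\ge g$. The number $g$ is determined by the earlier spikes of the block. It lies in a set $G_{j,k}$ of at most $2^{n\ell}$ numbers, which is the same for all blocks.

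For each neuron the reader keeps a closed disc containing its state, initially the whole plane. Let $g_k^-\le g_k^+$ be the extreme elements $g\in G_{j,k}$ whose lines $\langle\hat e_k,\cdot\rangle=g$ meet the disc, if there are any. Call $k\le\ell$ *open* if $g_k^-\le\langle\hat e_k,\zeta\rangle<g_k^+$. We tell the reader which of two cases holds.

- **At most one $k$ is open.** We send the position of $\zeta$ relative to the at most $2\ell$ extreme lines, and the spike at the open step. This costs $O(\log\ell)$ bits. For every other $k$ the reader can now compare $\langle\hat e_k,\zeta\rangle$ with all of $G_{j,k}$.
- **Two indices are open.** Let $\delta>0$ be the larger of their widths $g_k^+-g_k^-$. It is at most the diameter of the disc. The angles between $\hat e_1,\dots,\hat e_\ell$ are bounded below on $K$, so $\zeta$ lies in a parallelogram of diameter $O_{\ell,K}(\delta)$. With $O_{\ell,K}(1)$ bits we name the two indices and a new disc of diameter $\delta/2$ containing $\zeta$. Then we repeat.

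Once all neurons have reached the first case, the reader computes the spikes of the block and moves the discs by (2). This does not increase their diameters.

The successive values of $\delta$ for one neuron therefore decrease strictly. Each is a difference of two elements of some $G_{j,k}$, so the second case occurs at most $n\ell4^{n\ell}$ times altogether. The description has length $O(n\lceil m/\ell\rceil\log\ell)+O_{\ell,n,K}(1)$. Since $\ell$ is arbitrary, the number of words of length $m$ is at most $M_m=e^{o(m)}$, uniformly in the fixed parameters.

Now let all parameters vary. The set of words of length $m$ belonging to one choice of $\lambda,\mu,y,A,A'$ is one of at most $2^{2^{nm}}$ sets. Every word in $\mathcal L_{km}$ is a concatenation of $k$ words from one such set. Hence $|\mathcal L_{km}|\le2^{2^{nm}}M_m^k$. Since $|\mathcal L_m|$ is non-decreasing, the claim follows by letting $k\to\infty$ and then $m\to\infty$. □

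**Lemma 3.2.** *Let $O\subset\mathbb R^N$ be open and connected, and let $\Xi\subset\mathcal H^q$. For $\xi\in\Xi$ let $f_\xi$ be analytic on $O$ and not identically zero. Assume that for every compact cube $Q\subset O$ and every partial derivative $\partial$ of any order there are $C$ and $r<1$ such that, on $Q$,*

$$|\partial f_\xi|\le C,\qquad |\partial f_\xi-\partial f_{\xi'}|\le Cr^m\quad\text{if $\xi,\xi'$ have the same prefixes of length }m.$$

*Then the union of the zero sets of all $f_\xi$ is a null set.*

*Proof.* At a zero of $f_\xi$, some derivative $g_\xi=\partial f_\xi$ vanishes while one of its first derivatives $\partial_lg_\xi$ does not. By countability it suffices to fix $\partial$, $l$, $\delta>0$ and $Q$, and to treat the points of $Q$ at which $g_\xi=0$ and $|\partial_lg_\xi|\ge\delta$ for some $\xi$. After subdividing $Q$, every $\partial_lg_\xi$ varies by at most $\delta/2$ on $Q$.

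Group the $\xi$ that have such a point by their prefixes of length $m$, and choose one $\xi$ from each group. All points of the group lie in $\{|g_\xi|\le Cr^m\}\cap Q$. This set has measure $O(r^m)$, because $|\partial_lg_\xi|\ge\delta/2$ on $Q$. By Lemma 3.1 the total is $e^{o(m)}r^m\to0$. □

**Lemma 3.3.** *For almost every network, Proposition 3.1(a) holds, and for every neuron $j$:*

1. *$\gamma_j$ is injective on $\mathcal H^\circ$.*
2. *$Z_j(\cdot\,;\eta)$ is injective on $\mathcal H$ whenever $j$ is critical at $\eta$.*

*Proof.* We apply Lemma 3.2 on $\Psi$. All functions below are polynomials in power series in $\alpha$ or $\beta$ with bounded coefficients, and in fixed analytic functions. The $k$-th coefficient of each series depends only on $k$-th letters. So the estimates of Lemma 3.2 hold, and it remains to check that no function vanishes identically.

1. For $\omega\ne\omega'$, some series $P_l(z)=\sum_k(\omega[k]-\omega'[k])_l\,z^k$ is non-constant. The derivative of $\gamma_j(\omega)-\gamma_j(\omega')$ with respect to $V_{jl}$ is

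$$-(1-\alpha)(1-\beta)\frac{P_l(\beta)-P_l(\alpha)}{\beta-\alpha}\not\equiv0 .$$

2. Consider $Z_j(h;\eta)-Z_j(h';\eta)$ at $\eta_j=\gamma_j(\omega)$, for $h\ne h'$. Let the first markers of $h,h'$ be at $k,k'\in\mathbb N\cup\{\infty\}$. The markers contribute $(\lambda^k-\lambda^{k'})a_j$. If $k\ne k'$, this term depends on $u_j(0)$ or $i_j(0)$, whereas $\gamma_j(\omega)$ and the other terms do not. If $k=k'$, the derivative with respect to a suitable $V_{jl}$ is $P(\lambda)/|\alpha-\beta|$ for a non-zero power series $P$.

For (a), fix a non-trivial relation $\sum_{j\in J}c_jw_j=0$ for each dependent set $J$ of rows. If all $j\in J$ are critical at some $Wx$, then $\sum_jc_j\gamma_j(\omega_j)=0$ for some $\omega_j\in\mathcal H^\circ$. The derivative of this sum with respect to $b_j$ is $-(1-\alpha)c_j$. □

*Proof of Proposition 3.1.* It remains to derive (b) from Lemma 3.3. The pairs of histories with different first letters form a compact set. So there is $\varepsilon>0$ with $|z_j(h)-z_j(h')|\ge3\varepsilon$ for all such pairs and all $j\in J$. If $h,h'$ first differ at $k$, then

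$$Z_j(h;\eta)-Z_j(h';\eta)=\lambda^{k-1}\big(Z_j(\sigma^{k-1}h;\eta)-Z_j(\sigma^{k-1}h';\eta)\big). \tag{3}$$

This gives (R1) as soon as the letters after position $L$ change $z_j$ by less than $\varepsilon$.

Choose a bounded $U$ on which $|Z_j(\cdot\,;\eta)-z_j|\le\varepsilon$. Then (3) has the sign of $z_j(h)-z_j(h')$ and absolute value at least $\varepsilon\lambda^{k-1}$. It differs from $D_j(h;\eta)-D_j(h';\eta)$ by $O(\mu^k)$. Since $\mu<\lambda$, there is $k_0$ such that these signs agree for $k>k_0$. Let $v_j$ be the prefix of length $k_0$ of the unique zero of $D_j(\cdot\,;\eta^*)$ in $\mathcal H^\circ$. This gives (R3).

For (R2), consider the histories that have no marker among their first $m$ letters and, if $j\in J$, do not begin with $v_j$. These compact sets decrease with $m$, and their intersection contains no zero of $D_j(\cdot\,;\eta^*)$. So $|D_j(\cdot\,;\eta^*)|$ is bounded away from 0 on one of them. By uniform continuity, (R2) holds after enlarging $L$ and shrinking $U$. □

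## 4 Complexity of typical input partitions

For $\alpha=0$ and $V=0$, [Nguyen et al., 2025] proved $N(T)=O(T^{2d})$. For recurrent networks we obtain the following.

**Theorem 4.1.** *There is an absolute constant $c$ such that, for all $n,d,W,\vartheta$, almost every network in the sense of Definition 2.2 satisfies:*

1. *If $d=1$, then $N(T)=O(T^2)$.*
2. *$N(T)=O(T^{cd^2})$.*
3. *For every direction $v$ and almost every $x_0\in\mathbb R^d$, the line $x_0+\mathbb Rv$ meets $O(T^2)$ regions.*

*The implied constants may depend on the network and the line, but not on $T$.*

We first work in one neighbourhood $U$ from Proposition 3.1, with $|J|\le q$ and $T>L$. We sort the spike trains into **classes** according to $s(1),\dots,s(L)$ and the set $J_0\subset J$ of neurons that are exposed at some time in $(L,T]$. The number of classes is bounded independently of $T$. We fix one of them.

**Definition 4.1.** Consider a spike train and $j\in J_0$. Among the times in $(L,T]$ at which $j$ is exposed and fires, let $t_j$ minimize $z_j(h^t)$. If there is no such time, let $t_j$ maximize $z_j(h^t)$ among the times in $(L,T]$ at which $j$ is exposed. The **reference** of $j$ is $\omega^j=h^{t_j}$.

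Histories at different times are distinct. So (R1) and (R3) give, at every other time $t\le T$ at which $j$ is exposed,

$$s_j(t)=1\iff z_j(h^t)>z_j(\omega^j). \tag{4}$$

**Definition 4.2.** An integer $m\ge L$ is **good** if there are no $j,l\in J_0$ and $0\le r<L$ such that $\omega^j$ and $\sigma^r\omega^l$ first differ at a position in $(m-L,m]$. Given $m$, a time $t\in(L,T]$ is an **event** of $j\in J_0$ if $h^t[1..m]=\omega^j[1..m]$.

At most $q^2L^2$ integers $m\ge L$ are not good. Goodness can be read off from the first $m+L$ letters of the references. The stretches between events play the role of return words [Durand, 1998].

**Lemma 4.1.** *Let $m$ be good, and let a reader know the first $m+L$ letters of all references. Suppose that the reader starts at time $L+1$ or at an event of a named neuron, and is told $s_l(t)$ whenever $t$ is an event of $l$. Then the reader can compute all subsequent spikes and recognize all events.*

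*Proof.* Start at an event $t$ of $j$. After $r\ge0$ steps the reader knows $h^{t+r}[1..m+r]$, and so recognizes events and exposed neurons. Neurons that are not exposed are handled by (R2).

If $l$ is exposed but has no event, then $h^{t+r}$ first differs from $\omega^l$ at some $k\le m$. By (4) and (R1), its spike is known if $k+L-1\le m+r$. Otherwise $r<L$ and $k-r\in(m-L,m]$. Since $h^{t+r}[r+1..r+m]=\omega^j[1..m]$, the words $\omega^j$ and $\sigma^r\omega^l$ then first differ at $k-r$. This contradicts goodness.

A reader starting at $L+1$ knows the whole history, so this difficulty does not arise. □

**Lemma 4.2.** *If $q\le1$, a class contains $O(T^2)$ spike trains.*

*Proof.* If $J_0=\emptyset$, there is only one, by (R2). Let $J_0=\{j\}$. Divide the class into a bounded number of subclasses according to $\omega^j[1..2L+L^2]$. In each subclass fix a good $m\le L+L^2$.

By Lemma 4.1, all trains of a subclass agree before their first event, and each is determined by the spikes $e_1,e_2,\dots$ of neuron $j$ at its events. Moreover, the word $B_e$ emitted from one event to the next depends only on the spike $e$ at the first of the two. Emitting $B_e$ changes $z_j(h^t)$ by an affine map $f_e$ of slope $\lambda^{|B_e|}$. If no event with spike $e$ is ever followed by another event, put $f_e(z)=z/2$.

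By (4), the word $e_1e_2\dots$ is the beginning of an itinerary of $(f_0,f_1)$. Its starting point is the same for the whole subclass, and only the cut varies. There are at most $T$ events, so Lemma 2.2 leaves at most $(T^2+T+2)/2$ trains. □

**Lemma 4.3.** *A class contains $O(T^{cq^2})$ spike trains, where $c$ is absolute.*

*Proof.* By (4), a train is determined by its references and the spikes $s_j(t_j)$. We describe the references in stages. In this proof all $O(\cdot)$ constants are absolute.

**1. The stages.** We first send a bounded number $\ell_0$ of letters of each reference. Suppose the reader knows $\ell\ge\ell_0$ letters of each. Let $m$ be the largest good integer with $m\le\ell-L$. If $\ell_0$ is large enough in terms of $q$ and $L$, then $m\ge0.9\ell$ and $m\ge100L$.

In one stage we extend all references to length $m+g$, where $g=\lfloor m/4\rfloor$. Both $\ell$ and $m$ grow by a factor of at least 1.1 per stage. After $O(\log T)$ stages we have $\ell\ge T$, and the references are known completely.

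**2. Repeated events.** Fix a stage and $j\in J_0$. We may assume that $\omega^j[1..m]$ has no marker, since otherwise $\omega^j$ is known. Put $I=(t_j-g,t_j]$, and let $\pi_l$ be the least period of $\omega^l[1..m]$.

If $l$ has events $t<t'$ in $I$, then $t'-t<g$ is a period of $\omega^l[1..m]$. By Fine and Wilf it is a multiple of $\pi_l$, and $h^{t'}[1..m+t'-t]$ has period $\pi_l$. So the events of $l$ in $I$ form an arithmetic progression with difference $\pi_l$. At each of them but the last, $s(t)=h^{t+\pi_l}[\pi_l]=\omega^l[\pi_l]$, which the reader knows.

**3. The description.** Call an event $t$ of $l$ *deep* if $\pi_l\le g$ and $h^t[1..2m]$ has period $\pi_l$. Let $t_0\le t_j$ be the latest event that is deep or satisfies $t_0\le t_j-g$. We send its neuron, whether it is deep, and the spikes of $J_0$ at $t_0$. If there is no such event, we say so, put $t_0=L$ and let the reader start at $L+1$.

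Let $\nu_l$ be the number of events of $l$ in $(t_0,t_j]$. These events lie in $I$ and are not deep. For every $l$ we send $\nu_l$ and the spike of $l$ at the last of them.

By Lemma 4.1 and step 2, the reader can now run forward to $t_j$, which is the $\nu_j$-th event of $j$ after $t_0$, or $t_0$ itself if $\nu_j=0$. This yields at least $m+g$ letters of $\omega^j$. In the deep case the reader uses that $h^{t_0}[1..2m]$ is known by periodicity.

Suppose $\nu_l,\nu_{l'}\ge2$. The stretches of $m$ letters preceding any two of their events overlap in more than $m-g\ge\pi_l+\pi_{l'}$ letters. By Fine and Wilf, $\pi_l=\pi_{l'}$, and the union of all these stretches has this period. Between the first and the last of these events, the events of each of the two neurons therefore fill one residue class. Hence $|\nu_l-\nu_{l'}|\le1$.

So the description costs $O(q+\log(2+\nu))$ bits, where $\nu=\max_l\nu_l$.

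**4. Large values of $\nu$.** Call $M$ a *break* of a word $\omega$ if, for some $\pi\le M/4$, the prefix $\omega[1..M]$ has period $\pi$ but $\omega[1..M+1]$ does not. Its *weight* is $\log(M/\pi)$ for the least such $\pi$.

We claim that if $\nu\ge3$, then some reference has a break $M\in[m/2,3m]$ of weight at least $\log\nu$.

Let $\nu=\nu_l$ and $\pi=\pi_l$, so that $\pi\le m/8$. Let $t$ be the last event of $l$ in $(t_0,t_j]$. Let $\tau\in[t,t_j]$ be the last time such that $h^\tau[1..m+\tau-t]$ has period $\pi$. Then $\tau<t+\pi$, since otherwise $t+\pi$ would be a further event.

Let $\Pi$ be the infinite periodic extension of $h^\tau[1..\pi]$, and let $R$ be the length of the longest common prefix of $\Pi$ and $h^\tau$. Since $t-\pi$ is an event and $t$ is not deep,

$$m+\pi\le R<2m+\pi .$$

If $\tau=t_j$, we take the reference $\omega^j$ and $M=R$.

Otherwise $s_{l'}(\tau)\ne s_{l'}(\tau-\pi)$ for some neuron $l'$. The histories $h^\tau$ and $h^{\tau-\pi}=\sigma^\pi h^\tau$ share their first $m$ letters, so by (R2) the neuron $l'$ is exposed at both times. Let $M$ be the length of the longest common prefix of $\omega^{l'}$ and $\Pi$.

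- If $M\le m-L$, both histories first differ from $\omega^{l'}$ at $M+1$, and they agree with each other up to $M+L$.
- If $M\ge R+L$, they first differ from $\omega^{l'}$ at $R+1$ and $R-\pi+1$ respectively. The $L$ letters starting at these positions are the same in the two histories. They are also the same in $\omega^{l'}$, by periodicity.

In both cases (R1) and (4) would give equal spikes. Hence $m-L<M<R+L$.

In every case $M\in[m/2,3m]$ is a break of a reference, and $\nu\le1+g/\pi\le M/\pi$. This proves the claim.

**5. The total cost.** Let $M<M'$ be breaks of one word $\omega$, with periods $\pi,\pi'$. If $\pi+\pi'\le M$, then $\omega[1..M]$ has period $\gcd(\pi,\pi')$. So does $\omega[1..M']$, which contradicts the break at $M$. Therefore $\pi'>3M/4$, which gives

$$M'>3M,\qquad M'/\pi'<2M'/M .$$

So a reference has $O(\log T)$ breaks up to $3T$, and their weights telescope to $O(\log T)$.

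A break $M$ is used in step 4 only in the $O(1)$ stages with $M/3\le m\le2M$, and at most $q$ times in each. The terms $\log\nu$ with $\nu\ge3$ therefore sum to $O(q^2\log T)$. The remaining terms cost $O(q^2)$ per stage. The first $\ell_0$ letters contribute a factor independent of $T$. □

*Proof of Theorem 4.1.* Let $\mathcal E\subset\mathbb R^n$ be an affine subspace of drives with at most $q$ critical neurons at each point.

The coefficient of $\eta_j$ in $p_j(t)$ is at least 1, and the other terms are bounded uniformly in $t$ and in the spikes. So there is $B$ such that neuron $j$ always fires if $\eta_j\ge B$ and never fires if $\eta_j\le-B$. We take $B$ larger than all $|\gamma_j(\omega)|$. Clipping each coordinate to $[-B,B]$ does not change the spike train. Let $\mathcal E'$ be the closure of the clipped set, which is compact.

Let $J$ be the set of neurons critical at some $\eta^*\in\mathcal E'$. Then $(\eta_j^*)_{j\in J}\in(-B,B)^J$ is a limit of points in the projection of $\mathcal E$ to $\mathbb R^J$. This projection is an affine subspace and hence closed. So all of $J$ is critical at a point of $\mathcal E$, and $|J|\le q$.

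Finitely many neighbourhoods from Proposition 3.1 cover $\mathcal E'$. By Lemmas 4.2 and 4.3, the drives in $\mathcal E$ produce $O(T^2)$ trains if $q\le1$, and $O(T^{cq^2})$ trains in general.

For $\mathcal E=W\mathbb R^d$, Proposition 3.1(a) allows $q=d$. This proves 1 and 2.

For 3 we show that, for almost every $x_0$, no two neurons $j\neq l$ are critical at the same point of the line. If $w_j,w_l$ are dependent, this is Proposition 3.1(a). Otherwise choose $(c_j,c_l)\ne0$ such that $w=c_jw_j+c_lw_l$ is orthogonal to $v$. A common critical point would give

$$\langle w,x_0\rangle=c_j\gamma_j(\omega)+c_l\gamma_l(\omega')$$

for some $\omega,\omega'\in\mathcal H^\circ$. Since $w\ne0$, Lemma 3.2 in the variable $x_0$ excludes this almost everywhere. So $q=1$ is allowed for $\mathcal E=W(x_0+\mathbb Rv)$. □

## 5 Examples

In this section $\alpha=0$.

**Theorem 5.1.** *Let $d=1$.*

1. *For all $n,\vartheta$ and $W\ne0$, we have $N(T)=\Omega(T^2)$ on a non-empty open set of parameters.*
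2. *There is a network with $n=4$ and $\beta=1/10$ for which $N(T)=\Omega(T^2\log T)$.*

We use the **standard neuron** $p(t)=\beta u(t-1)+x$ with threshold 1. The following description of it is known from the theory of contracted rotations, see [Laurent and Nogueira, 2018]. We include a proof.

**Lemma 5.1.** *Let $\rho=r/q\in(0,1)$ be a reduced fraction and $\Gamma=(1-\beta)\beta^{q-1}/(1-\beta^q)$. There is $x_\rho$ such that for $0<\delta<\Gamma$ the input $x=x_\rho+(1-\beta)\delta$ lies in $(1-\beta,1)$, and:*

1. *From $u(0)=0$ the standard neuron fires $\lfloor t\rho\rfloor$ times up to time $t$, and $p(kq)=1+\delta(1-\beta^{kq})$ for $k\ge1$. From $u(0)=1$ it fires $\lceil t\rho\rceil$ times.*
2. *From every $u(0)\in[0,1]$ its train has period $q$, with $r$ spikes per period.*

*Proof.* For integers $m$ put

$$G(m)=(1-\beta)\sum_{k\ge1}\beta^{k-1}\left(\left\lfloor\tfrac{m-kr}q\right\rfloor-\left\lfloor\tfrac{-kr}q\right\rfloor\right),\qquad x_\rho=G(r).$$

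The function $G$ is non-decreasing, with $G(0)=0$, $G(q-1)=1-\Gamma$ and $G(m+q)=G(m)+1$. Shifting the index of summation gives $G(m+r)=\beta G(m)+x_\rho$ for $0\le m<q$. With $m_t=(m_0+tr)\bmod q$, the sequence

$$u(t)=G(m_t)+\delta+\beta^t\big(u(0)-G(m_0)-\delta\big)$$

therefore satisfies $u(t)=\beta u(t-1)+x-\mathbb 1[m_{t-1}+r\ge q]$. For $(u(0),m_0)=(0,0)$ and $(1,q-1)$ it lies in $[0,1)$ for all $t\ge1$, so it is the true potential. This proves 1.

The orbit from 0 has both spikes and silent steps, so $1-\beta<x<1$. Hence $[0,1]$ is invariant. By part 1 and Lemma 2.2(1), any $q$ consecutive steps contain exactly $r$ spikes. This proves 2. □

By Fine and Wilf, different fractions with denominators at most $T/2$ give different trains of length $T$. So, for every $u(0)\in[0,1]$ and $T\ge4$,

$$\text{the inputs }x\in(1-\beta,1)\text{ produce at least }c_0T^2\text{ trains}, \tag{5}$$

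where $c_0>0$ is absolute.

*Proof of Theorem 5.1.* 1. Assume $w_1\ne0$, and take $\kappa:=\beta\vartheta-V_{11}>0$. While the other neurons are silent, $1+(p_1(t)-\vartheta)\beta/\kappa$ is the potential of a standard neuron whose input is a non-constant affine function of $x$. Choose $u_1(0)$ so that its initial potential lies in $(0,1)$. Choose the other biases so negative that the other neurons stay silent on the bounded range of inputs needed for (5). These choices are stable under small perturbations.

2. Take $\vartheta=1$, $i(0)=0$, $W=(1,1,1,0)^\top$, $b=(0,0,0,-\frac12)^\top$, $u(0)=(0,1,0,0)^\top$ and

$$V=\begin{pmatrix}0&0&0&0\\0&0&0&0\\-\beta&0&\beta&-\beta(1-\beta)\\1&-1&1&\beta\end{pmatrix}.$$

Neurons 1 and 2 are standard neurons. For the other two we have

$$\begin{aligned}
(p_3-p_1)(t+1)&=\beta\,(p_3-p_1)(t)-\beta(1-\beta)s_4(t),\\
p_4(t+1)&=\beta p_4(t)+s_1(t)-s_2(t)+s_3(t)-\tfrac12 .
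\end{aligned}$$

Since $|\beta p_4|\le1/6$, neuron 4 fires at $t+1$ exactly if $(s_1,s_2,s_3)(t)=(1,0,1)$.

Let $x=x_\rho+(1-\beta)\delta$ as in Lemma 5.1. Then $(s_1,s_2)(t)=(1,0)$ exactly if $q$ divides $t$. So neuron 4 fires precisely at the times $kq+1$ with $e_k:=s_3(kq)=1$, and

$$p_3(kq)-1=\delta(1-\beta^{kq})-\frac{1-\beta}{\beta}\sum_{l=1}^{k-1}\beta^{(k-l)q}e_l .$$

Put $\tilde p(k)=1+\frac{\beta}{1-\beta}(p_3(kq)-1)$ and $\tilde x=1-\beta^q+\beta^q\delta/\Gamma$. Then

$$\tilde p(1)=\beta^q+\tilde x,\qquad \tilde p(k+1)=\beta^q(\tilde p(k)-e_k)+\tilde x,\qquad e_k=H(\tilde p(k)-1).$$

This is a standard neuron with leak $\beta^q$ and initial potential 1. As $\delta$ varies, $\tilde x$ covers $(1-\beta^q,1)$. By (5), each fraction with $q\le T/4$ yields at least $c_0\lfloor T/q\rfloor^2$ trains. Neuron 1 distinguishes different fractions. With Euler's function $\phi$ we conclude

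$$N(T)\ge c_0\sum_{2\le q\le T/4}\phi(q)\lfloor T/q\rfloor^2=\Omega(T^2\log T).\qquad\square$$

**Remark 5.1.** The typical exponent must grow with $d$. Let $W=I_d$ and $u_j(0)<\vartheta$, and let all entries of $V-\beta\vartheta I_d$ be positive. These conditions on the remaining parameters are open.

Given $\tau_1,\dots,\tau_d\in[T]$, prescribe $s_j(t)=\mathbb 1[t\ge\tau_j]$ and choose $x_j$ so that the linear recursion gives $p_j(\tau_j)=\vartheta$. Each increment of $p_j$ is at least $\beta$ times the previous one, so once $p_j$ increases it keeps increasing. The prescribed train is therefore the true one, and $N(T)\ge T^d$.

The best exponent valid for almost every network thus lies between $d$ and $cd^2$, and equals 2 for $d=1$. Its value for $d\ge2$ remains open.
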